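# One Trajectory and a Linear Gain: Near-Optimal Chance-Constrained Control of Triangular Systems with Actuation Noise among Thick Obstacles

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Chance-constrained planners commonly search for one nominal trajectory, track it with linear feedback, and keep it away from obstacles by a signed-distance margin. We bound what this loses against arbitrary nonlinear, history-dependent policies. The setting is continuous time, with Lipschitz dynamics in triangular form, Gaussian noise entering through unconstrained inputs, and a control-energy cost. Obstacles may be nonconvex, moving and arbitrarily numerous, but must have a minimum thickness.

Up to an additive term that scales with the noise variance and the horizon, we prove three results. The optimal cost over all policies is within a constant factor of the value of a deterministic signed-distance problem. Linear feedback about one trajectory satisfies a joint chance constraint on the true nonlinear system at a cost within a logarithmic factor of optimal. This factor becomes $1+\varepsilon$ if the noise is reduced by $\varepsilon^{3/2}$ and a fractional power of the logarithm. Both logarithmic exponents are optimal, and no constant depends on the number or shape of the obstacles or on the gaps between them.

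## I. INTRODUCTION

A robot moving among obstacles under random disturbances faces a stochastic control problem with nonconvex state constraints. The best policy is generally nonlinear. It may wait to see where the noise takes it before choosing a side of an obstacle, and its state distribution may split among many routes.

Practical planners give up this freedom. In the method of Lew, Bonalli and Pavone [1], a nominal trajectory $\mu$ is tracked by linear feedback, the state is approximated by $\mathcal N(\mu,\Sigma)$, and each obstacle yields a constraint
$$d_i(\mu)\ \ge\ \kappa\sqrt{\mathbf n_i^\top\Sigma\,\mathbf n_i},\tag{1}$$
where $d_i$ is the signed distance, $\mathbf n_i$ its gradient and $\kappa$ a quantile. That work studies convergence of sequential convex programming (SCP) to stationary points. It leaves open whether the true chance constraints hold and how to reduce the conservatism of the approach. Behind both issues lies one question: *how far is the best plan of this form from the best policy?*

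One line of work gives sufficient conditions for safety, through risk allocation [2] or tubes around a reference trajectory [3], [4]. Exact convex reformulations exist for linear systems, with optimality restricted to affine policies [5]. Dynamic programming [6] and path-integral methods [7], [8] optimize over general policies, but do not bound the loss from following one trajectory. The closest results show that a nominal trajectory with feedback is near-optimal as the noise tends to zero [9]–[11]. They concern smooth costs and have problem-dependent constants. They do not cover cluttered environments in which threading narrow gaps accounts for much of the cost.

We answer the question uniformly over such environments, for the systems of Section II. To our knowledge, this is the first such comparison with nonconvex hard constraints. Let $J^\star$ be the optimal cost over all policies, $\sigma$ the noise level and $T$ the horizon. Let $\tau$ be a time scale set by the obstacle thickness, the nonlinearity and the initial clearance, and let $r$ be the relative degree of the constraints. Our contributions are the following.

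1) We show that $J^\star+\sigma^2T/\tau$ equals, up to a constant factor, the value of a deterministic trajectory optimization problem with one extra scalar variable per time.

2) We show that a policy of the form used in [1] satisfies (1), is safe over the whole horizon with probability $1-\delta$ on the true system, and costs $O(L^{1/(2r-1)})(J^\star+\sigma^2T/\tau)$. Here $L$ is logarithmic in $J^\star/\sigma^2$, $T/\tau$, $1/\delta$ and $1/\varepsilon$. If its noise is multiplied by a factor of order $\varepsilon^{3/2}L^{-1/(4r)}$, it costs at most $(1+\varepsilon)J^\star+O(\sigma^2(T/\tau+1/\varepsilon))$.

3) We prove that the exponents $1/(2r-1)$ and $1/(4r)$ are optimal for linear feedback.

The proof draws on Hardy inequalities for domains with thick complement [12], their derivation from maximal functions [13], [14], and Davies' weighted $L^2$ method [15]. For a single integrator without drift, our lower bound is close to what these tools give. For integrator chains without obstacles, density bounds in terms of deterministic control costs appear in [16]. The new ingredients are a Hardy inequality for underactuated controlled diffusions and its conversion into a trackable tube.

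Section II states the problem and Section III collects tools. Section IV introduces the deterministic problem, and Section V compares it with all policies. Section VI treats sharpness and a free-flyer example.

*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the $L^2[0,T]$ norm. The constants $c,C>0$ may change between lines and depend only on the pair $(A,B)$ below. For $g$ extended by zero outside $[0,T]$, $Mg(t)$ is the supremum of the averages of $|g|$ over intervals containing $t$. We use the Hardy–Littlewood inequality $\int_{\mathbb R}(Mg)^2\le C\|g\|^2$.

## II. PROBLEM DEFINITION

Consider the system
$$dx_t=\big(Ax_t+f(t,x_t)+Bu_t\big)dt+\sigma B\,dW_t,\qquad x_t\in\mathbb R^n,\quad t\in[0,T],\tag{2}$$
with given initial state $x_0$. The pair $(A,B)$ consists of chains of integrators, and $B$ maps the inputs invertibly onto the actuated ends of the chains. Let $r_i\ge1$ be the relative degree of coordinate $i$. For a time scale $s>0$, set
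$$D_s=\operatorname{diag}(s^{r_i-1/2}),\qquad |x|_s=|D_s^{-1}x|,\qquad \operatorname{dist}_s(x,\mathcal O)=\inf_{y\in\mathcal O}|x-y|_s .$$
In time $s$, the noise moves the state by about $\sigma$ in the norm $|\cdot|_s$. This norm decreases with $s$, and
$$D_s^{-1}AD_s=A/s,\qquad D_s^{-1}B=B/\sqrt s.\tag{3}$$

At time $t$, an open set $\mathcal O_t\subset\mathbb R^n$ is forbidden. It comprises the obstacles, violations of state limits and, at $t=T$, the complement of the goal. The safe event is $\mathcal S=\{x_t\notin\mathcal O_t\ \forall t\in[0,T]\}$. We fix an integer $r\ge1$ such that membership in every $\mathcal O_t$ depends only on coordinates with $r_i\ge r$. The choice $r=1$ is always valid.

A *policy* is any progressively measurable input with $\|u\|<\infty$ almost surely, on any filtered probability space carrying the Brownian motion $W$. It may be nonlinear, history-dependent and randomized.

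**Problem 1. Optimal Control over All Policies**
$$J^\star=\inf_u\ \mathbb E\big[\|u\|^2\mid\mathcal S\big]\quad\text{s.t.}\quad (2),\quad \Pr(\mathcal S)\ge\tfrac12 .$$

This benchmark is generous. A policy with risk $\delta\le1/2$ and expected cost $\bar J$ is feasible, with objective at most $\bar J/(1-\delta)$.

The *coasting* trajectory $\bar x(\cdot\,;t,x)$ starts from $x$ at time $t$ and has no input and no noise. We write $\bar x(t)=\bar x(t;0,x_0)$. Fix $\tau\in(0,T]$ such that the following three assumptions hold, where $c_0\in(0,1]$ is a small constant depending only on $(A,B)$.

**Assumption 1.** *The drift $f$ is continuous, is $C^1$ in $x$, and satisfies $|f(t,x)-f(t,y)|_s\le(c_0/s)|x-y|_s$ for all $s\le\tau$.*

This holds for small enough $\tau$ when $f$ is globally Lipschitz in $x$ and triangular, meaning that $f_i$ depends only on coordinates $j$ with $r_j\ge r_i$.

**Assumption 2.** *For all $t$ and all $s\le\tau$, the set $\mathcal O_t$ is a union of open $|\cdot|_s$-balls of radius $\sigma$.*

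The complement of a closed convex set has this property at every scale. So does an arbitrary obstacle inflated by a robot radius $\rho$, provided that the position coordinates share a relative degree $r'$ and $\sigma\tau^{r'-1/2}\le\rho$. The property is preserved by unions. It places no restriction on the number of obstacles or the gaps between them.

**Assumption 3.** *For $t\in[0,\tau]$, $\operatorname{dist}_\tau(\bar x(t),\mathcal O_t)\ge\sigma$.*

This says that the robot does not start on the verge of a collision.

Dividing states and inputs by $\sigma$ preserves the assumptions. We therefore set $\sigma=1$ in all lemmas and proofs.

## III. PRELIMINARIES

**Lemma 1** (Sensitivity). *Let $x,x'$ have the same noise, inputs $u,u'$, and $x_t=x'_t$. If $s\le\tau$ and $t\le t'\le t+s$, then*
$$|x_{t'}-x'_{t'}|_s\le Cs^{-1/2}\int_t^{t'}|u-u'|.$$

*Proof.* By (3) and Assumption 1, $z=D_s^{-1}(x-x')$ satisfies $|\dot z|\le C|z|/s+C|u-u'|/\sqrt s$. Apply Grönwall's inequality. □

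Fix $K_0$ with $A+BK_0$ Hurwitz, and define the gain with time constant $\theta$ by
$$K_\theta=\theta^{-1/2}K_0D_\theta^{-1}.$$
This is classical high-gain scaling [17]. Letting $\theta$ shrink to zero gives prescribed-time stabilization, as in [18].

**Lemma 2** (Scaled feedback). *There are $c_1\in(0,1]$, $C_0\ge1$ and $P\succ0$, depending only on $(A,B)$, with the following properties.*

*(a) Let $\theta:[0,T]\to(0,\tau]$ be $c_1$-Lipschitz. Let $\mu$ be the noise-free trajectory of an input $\nu$. Let $x$ start at $\mu_0$, with noise level $\eta>0$ and input $\nu+K_\theta(x-\mu)$. Set $z=D_\theta^{-1}(x-\mu)$ and $Y=\exp(z^\top Pz/\eta^2)$. Then*
$$\mathbb E\|K_\theta(x-\mu)\|^2\le C\eta^2\int_0^T\frac{dt}\theta .\tag{4}$$
*Moreover, for $t_1\le t_2$ and $\Delta=\int_{t_1}^{t_2}dt/\theta$,*
$$\mathbb E[Y_{t_2}\mid\mathcal F_{t_1}]\le C_0+e^{-\Delta}Y_{t_1},\qquad \Pr\Big(\sup_{[t_1,t_2]}Y\ge\xi\,\Big|\,\mathcal F_{t_1}\Big)\le\frac{Y_{t_1}+C_0\Delta}{\xi}.\tag{5}$$

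*(b) Let $x$ be the trajectory of any policy $u$, with or without noise and from any initial state. Let $s\le\tau$ and $|\xi|_s\le1$. There is a policy $u'$ with $\|u'-u\|\le C$ whose trajectory, started at $x_0+\xi$ with the same noise, equals $x$ on $[s,T]$.*

The proof is in Appendix A. The next lemma is a form of Girsanov's theorem under finite entropy, and we follow the argument of [19].

**Lemma 3** (Conditioning). *Let $G$ be an event of probability $p>0$, and let $\Pr'=\Pr(\cdot\mid G)$. There is a progressive process $v$ such that $W-\int v\,dt$ is a Brownian motion under $\Pr'$ and $\mathbb E'\|v\|^2\le2\log(1/p)$. Thus, under $\Pr'$, the process $x$ is the trajectory of the policy $u+v$.*

*Proof.* For bounded progressive $b$, Jensen's inequality applied to the exponential martingale gives
$$\mathbb E'\Big[\int b\cdot dW-\tfrac12\|b\|^2\Big]\le\log(1/p).$$
Rescaling $b$ shows that $b\mapsto\mathbb E'\int b\cdot dW$ has norm at most $\sqrt{2\log(1/p)}$ on $L^2(\Pr'\otimes dt)$. Let $v$ represent this functional. Then $W-\int v\,dt$ is a continuous $\Pr'$-martingale with quadratic variation $tI$, and Lévy's theorem applies. □

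## IV. DETERMINISTIC PROBLEM REFORMULATION

### A. Plans

**Definition IV.1.** A *plan* consists of an input $\nu\in L^2[0,T]$, its noise-free trajectory $\mu$ from $x_0$, and a $1$-Lipschitz function $h:[0,T]\to(0,\tau]$ such that
$$\operatorname{dist}_{h(t)}(\mu_t,\mathcal O_t)\ge\sigma/2\qquad\text{for all }t.\tag{6}$$
We write $N(h)=\int_0^Tdt/h(t)$.

The value $h(t)$ is the reaction time that the clearance at time $t$ allows. For obstacles in position coordinates of relative degree $r'$, (6) is the signed-distance constraint $d_i(\mu_t)\ge\frac\sigma2h(t)^{r'-1/2}$.

**Problem 2. Deterministic Signed-Distance Problem**
$$D^\star=\inf_{\text{plans}}\ \|\nu\|^2+\sigma^2N(h).$$

### B. Safety on the True System

**Theorem 1** (Every plan can be tracked). *Suppose that Assumption 1 holds. Take a plan, $\delta\in(0,\frac12]$ and $\eta\in(0,1]$, and set*
$$\kappa^2=\log\frac{2+N(h)}\delta,\qquad \Gamma=\eta^2\big(1+(\eta\kappa)^{2/(2r-1)}\big).$$
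*There is $\gamma>0$ such that, at noise level $\eta\sigma$, the policy $u=\nu+K_{\gamma h}(x-\mu)$ has the following properties.*

1) *It satisfies $\Pr(\mathcal S)\ge1-\delta$ on the nonlinear system.*
2) *Its cost satisfies $(\mathbb E\|u\|^2)^{1/2}\le\|\nu\|+C\sigma\sqrt{\Gamma N(h)}$.*
3) *Let $\Sigma_t$ be the covariance of the closed loop linearized about $\mu$. Its $(1-\delta)$-confidence ellipsoid avoids $\mathcal O_t$. For each convex position obstacle, (1) holds with the quantile $\chi_n(1-\delta)$. These are the constraints (14) and (27) of [1].*

*If item 1 is weakened to $\Pr(x_t\notin\mathcal O_t)\ge1-\delta$ for each $t$, as in [1], one may take $\kappa^2=\log(2/\delta)$.*

*Proof.* Let $C_1\ge1$ be large. Set $\gamma=\min\{c_1,(2C_1\eta\kappa)^{-2/(2r-1)}\}$ and $\theta=\gamma h$.

Suppose that $|z_t|<C_1\eta\kappa$. Let $e$ be $x_t-\mu_t$ with the coordinates $r_i<r$ set to zero. Then $|e|_{h(t)}\le\gamma^{r-1/2}|z_t|<1/2$. By (6), $\mu_t+e\notin\mathcal O_t$, and hence $x_t\notin\mathcal O_t$.

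Since $Y_0=1$ and $1/\gamma\le CC_1^2\kappa^2$, (5) gives
$$\Pr\Big(\sup_t|z_t|\ge C_1\eta\kappa\Big)\le CC_1^2\kappa^2\,(2+N(h))\,e^{-cC_1^2\kappa^2}.$$
As $\kappa\ge1$, this is at most $\delta$ for a sufficiently large constant $C_1$. This proves item 1. For the pointwise version, use $\mathbb EY_t\le C_0+1$ and Markov's inequality. Item 2 follows from (4), because $\eta^2/\gamma\le C\Gamma$.

The linearized drift also satisfies Assumption 1, so (5) gives $\Sigma_t\preceq C\eta^2D_{\theta(t)}^2$. Since $\chi_n(1-\delta)\le C\kappa$, the confidence ellipsoid lies in $\{|z|<C_1\eta\kappa\}$ once $C_1$ is large. For a position obstacle of relative degree $r'\ge r$, the right side of (1) is therefore at most
$$C_1\eta\kappa\,\theta^{r'-1/2}\le\tfrac12h^{r'-1/2}\le d_i(\mu_t).\qquad\square$$

## V. NEAR-OPTIMALITY GUARANTEES

### A. Main Results

The converse of Theorem 1 is the main difficulty. A sample path of a safe policy cannot serve as a nominal trajectory, since reproducing it without noise takes infinite energy. The mean path cannot serve either, since it may run through obstacles.

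**Theorem 2** (Every safe policy yields a plan). *Suppose that Assumptions 1–3 hold. Consider any policy with $\Pr(\mathcal S)\ge1/2$ and $J=\mathbb E[\|u\|^2\mid\mathcal S]<\infty$. For $\varepsilon\in(0,1]$, set*
$$E=\frac J{\sigma^2}+\frac T\tau+\frac1\varepsilon .$$
*There is a plan with*
$$\|\nu\|^2\le(1+\varepsilon)J+C\sigma^2\Big(\frac T\tau+\frac1\varepsilon\Big),\qquad N(h)\le\frac{CE}\varepsilon .$$

**Corollary 1** (Linear feedback is near-optimal). *In the setting of Theorem 2, let $\delta\in(0,\frac12]$ and $L=\log(2E/(\varepsilon\delta))$. In each case below, some policy $u=\nu+K(t)(x-\mu)$ satisfies items 1 and 3 of Theorem 1 and the stated bound.*

*(a) At noise level $\sigma$, with $L$ evaluated at $\varepsilon=1$,*
$$\mathbb E\|u\|^2\le CL^{1/(2r-1)}\big(J+\sigma^2T/\tau\big).$$

*(b) At any noise level $\eta\sigma$ with $0<\eta\le c\,\varepsilon^{3/2}L^{-1/(4r)}$,*
$$\mathbb E\|u\|^2\le(1+\varepsilon)J+C\sigma^2\big(T/\tau+1/\varepsilon\big).$$

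*If safety is required only pointwise in time, $L$ may be replaced by $\log(2/\delta)$.*

*Proof.* Apply Theorem 1 to the plan of Theorem 2. Then $\kappa^2\le CL$ and
$$\mathbb E\|u\|^2\le(1+\varepsilon)\|\nu\|^2+C\varepsilon^{-2}\Gamma E.$$
In case (a), $\Gamma\le CL^{1/(2r-1)}$. In case (b), $\Gamma\le C\varepsilon^3$, which gives the claim with $1+C\varepsilon$ in place of $1+\varepsilon$. Dividing $\varepsilon$ by a constant completes the proof. □

**Corollary 2** (Equivalence of the two problems). *Under Assumptions 1–3,*
$$cD^\star\le J^\star+\sigma^2T/\tau\le CD^\star .$$
*The upper bound holds even if Problem 1 is restricted to almost surely safe policies.*

*Proof.* The lower bound is Theorem 2 with $\varepsilon=1$.

For the upper bound, take a plan and note that $N(h)\ge T/\tau\ge1$. Apply Lemma 2(a) with $\eta=1$ and $\theta=\gamma h$, for a constant $\gamma\le c_1$ chosen below. Cut $[0,T]$ into at most $1+N(h)/(2\gamma)$ blocks with $\Delta=2$, the last possibly shorter.

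Suppose that $Y\le16C_0$ at the start of a block. By (5), $Y$ reaches $72C_0$ during the block with probability at most $1/4$. It exceeds $16C_0$ at the end of a full block with probability at most $1/4$. Hence $G=\{\sup_tY_t<72C_0\}$ has probability at least $2^{-1-N(h)/(2\gamma)}$.

On $G$ we have $|z|\le C$, with $C$ independent of $\gamma$. For a small enough constant $\gamma$, (6) gives $G\subset\mathcal S$, and on $G$ the feedback has energy at most $CN(h)$. Lemma 3 now yields an almost surely safe policy of cost at most $C(\|\nu\|^2+N(h))$. □

We prove Theorem 2 in three steps. First, every safe policy must pay for the time it spends near collision. Second, the noise can be removed while this payment is retained. Third, the resulting trajectory admits a profile $h$.

### B. A Hardy Inequality for Safe Policies

Call a time $t'\le T$ *threatening* from $(t,x)$ if $0<t'-t<\tau$ and
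$$\operatorname{dist}_{t'-t}\big(\bar x(t';t,x),\mathcal O_{t'}\big)<1 .$$
Define the *hazard* $H(t,x)$ as the supremum of $1/(t'-t)$ over threatening times, and as $0$ if there are none. For fixed $t'$, the threatened pairs $(t,x)$ form an open set. Thus $H$ is a supremum of lower semicontinuous functions and is itself lower semicontinuous.

**Lemma 4.** *If a policy is safe almost surely, then*
$$\mathbb E\int_0^TH(t,x_t)\,dt\le C\,\mathbb E\|u\|^2 .$$

*Proof.* Fix $t<t'$ and put $s=t'-t$. Work conditionally on $\mathcal F_t$, on the event that $t'$ is threatening from $(t,x_t)$. By Assumption 2, $\mathcal O_{t'}$ contains an open unit $|\cdot|_s$-ball whose center $y$ satisfies $|y-\bar x(t';t,x_t)|_s<2$.

Let $x^0$ continue from $x_t$ with the same noise and zero input. We claim that
$$\Pr\big(|x^0_{t'}-y|_s<\tfrac12\mid\mathcal F_t\big)\ge c.\tag{7}$$
Rescale $[t,t']$ to $[0,1]$. By (3), the deviation $z=D_s^{-1}(x^0-\bar x(\cdot\,;t,x_t))$ solves
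$$dz=(Az+g)\,dv+B\,d\widetilde W,\qquad z_0=0,\qquad |g|\le c_0|z|,$$
where $\widetilde W$ is a Brownian motion. Let $Z$ solve the same equation with $g=0$. By controllability, $Z_1$ is a nondegenerate Gaussian vector. There are therefore constants $c,C_*$, depending only on $(A,B)$, such that
$$\Pr\Big(|Z_1-\zeta|<\tfrac14,\ \sup_v|Z_v|\le C_*\Big)\ge c\qquad\text{whenever }|\zeta|\le2 .$$
On this event, Grönwall's inequality gives $|z_1-Z_1|\le Cc_0C_*$, which is at most $1/4$ for small $c_0$. This proves (7).

The controlled state satisfies $x_{t'}\notin\mathcal O_{t'}$. On the event in (7), we thus have $|x_{t'}-x^0_{t'}|_s\ge1/2$. Lemma 1 then gives $Mu(t)\ge c/\sqrt s$. Consequently,
$$\mathbb E[(Mu(t))^2\mid\mathcal F_t]\ge c/(t'-t)$$
on the event that $t'$ is threatening.

For fixed $t$, the Lindelöf property shows that countably many $t'$ suffice in the supremum defining $H(t,\cdot)$. Hence $\mathbb E(Mu(t))^2\ge c\,\mathbb EH(t,x_t)$. Integrate over $t$ and apply the Hardy–Littlewood inequality. □

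Many overlapping threats can be answered by the same burst of control. The maximal function accounts for this without any assumption on how the obstacles are arranged.

### C. Removing the Noise

**Lemma 5.** *Let $0<s\le\tau$ and $\varepsilon\in(0,1]$. Let $U:[0,T]\times\mathbb R^n\to[0,\infty]$ be lower semicontinuous and vanish for $t\le s$. Suppose that a policy has*
$$\mathcal M:=\mathbb E\Big[\|u\|^2+\int_0^TU(t,x_t)\,dt\Big]<\infty .$$
*Then some deterministic input $\nu$, with noise-free trajectory $\mu$ from $x_0$, satisfies*
$$\|\nu\|^2+\int_0^TU(t,\mu_t)\,dt\le(1+3\varepsilon)\mathcal M+C\Big(\frac1\varepsilon+\frac T\tau+\log\frac\tau s+\log(1+\mathcal M)\Big).$$

The proof is in Appendix B. No derivative of $U$ appears in the bound, which is what makes our results uniform over environments.

### D. From Hazard to Clearance

**Lemma 6.** *Let $\mu$ be the noise-free trajectory of $\nu$ from $x_0$. Suppose that $s(1+\|\nu\|^2)\le c\tau$ and $\int_s^TH(t,\mu_t)\,dt<\infty$. Then there is a function $h$ such that $(\nu,\mu,h)$ is a plan and*
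$$N(h)\le C\Big(\int_s^TH(t,\mu_t)\,dt+\|\nu\|^2+\frac T\tau+\log\frac\tau s\Big).$$

*Proof.* Let $h_0(t)$ be the largest $\lambda\in(0,\tau]$ with $\operatorname{dist}_\lambda(\mu_t,\mathcal O_t)\ge1/2$, or $0$ if there is none. The inequality then holds for all $\lambda\in(0,h_0(t)]$.

For $t\le10s\le\tau$, Lemma 1 gives $|\mu_t-\bar x(t)|_\tau\le C\sqrt{s/\tau}\,\|\nu\|\le1/2$. By Assumption 3, $h_0(t)=\tau$ at these times. Define
$$m(t)=\tfrac1{20}\min\{\tau,t+s\},\qquad h(t)=\min\Big\{m(t),\ \inf_{t'\in[0,T]}\big(h_0(t')+|t-t'|\big)\Big\}.$$
The function $h$ is $1$-Lipschitz and at most $h_0$. Also set
$$g(t)^2=\mathbf 1_{t>s}H(t,\mu_t)+(M\nu(t))^2\qquad\text{on }[0,T].$$

Suppose that $h(t)<\lambda<m(t)$. There is $t'$ with $h_0(t')<\lambda$ and $|t-t'|<\lambda$. Since $h_0(t')<\tau$, we have $t'>10s$. From $20\lambda<t'+\lambda+s$ we obtain $\lambda<t'/17$. Thus the interval $I=[t'-2\lambda,t'-\lambda]$ lies in $(s,T]$.

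Take $t''\in I$ and put $\ell=t'-t''$. Then $h_0(t')<\ell<\tau$, so $\operatorname{dist}_\ell(\mu_{t'},\mathcal O_{t'})<1/2$. Lemma 1 gives
$$|\mu_{t'}-\bar x(t';t'',\mu_{t''})|_\ell\le C\sqrt\ell\,M\nu(t'').$$
If the right side is at most $1/2$, then $t'$ is threatening and $H(t'',\mu_{t''})\ge1/\ell$. Otherwise $(M\nu(t''))^2\ge c/\ell$. In both cases, $g(t'')\ge c/\sqrt\lambda$.

The interval $I$ has length $\lambda$ and lies in $[t-3\lambda,t+3\lambda]$. Therefore $Mg(t)\ge c/\sqrt\lambda$. Letting $\lambda\downarrow h(t)$ shows that, for every $t$,
$$\frac1{h(t)}\le\frac1{m(t)}+C\,(Mg(t))^2 .$$
Integrating and applying the Hardy–Littlewood inequality twice gives the bound on $N(h)$. A nonnegative Lipschitz function with integrable reciprocal cannot vanish. Hence $h>0$, and (6) follows from $h\le h_0$. □

### E. Proof of Theorem 2

Condition on $\mathcal S$. By Lemma 3, we obtain an almost surely safe policy with expected energy
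$$J'\le\big(\sqrt J+\sqrt{2\log2}\big)^2\le(1+\varepsilon)J+C/\varepsilon .$$
Let $s=\tau/(C_2E)$, with $C_2\ge1$ chosen below, and let $U=\varepsilon\,\mathbf 1_{t>s}H$. By Lemma 4,
$$\mathcal M\le(1+C\varepsilon)J'\le(1+C\varepsilon)J+C/\varepsilon .$$
Apply Lemma 5 and use $\log E\le\varepsilon E+1/\varepsilon$. We obtain a deterministic input with
$$\|\nu\|^2+\varepsilon\int_s^TH(t,\mu_t)\,dt\le(1+C\varepsilon)J+C\Big(\frac T\tau+\frac1\varepsilon+\log C_2\Big),\tag{8}$$
where $C$ does not depend on $C_2$.

In particular, $1+\|\nu\|^2\le C(1+\log C_2)E$. A sufficiently large constant $C_2$ therefore ensures $s(1+\|\nu\|^2)\le c\tau$. Lemma 6 and (8) give a plan with $N(h)\le CE/\varepsilon$. Dividing $\varepsilon$ by a constant completes the proof. □

## VI. RESULTS: SHARPNESS AND A FREE-FLYER

### A. The Logarithmic Factors Are Necessary

Consider a single chain of $r$ integrators with position $q$, and set $f=0$, $x_0=0$, $\sigma=1$ and $\mathcal O_t=\{|q|>1\}$. The assumptions hold with $\tau=1$. The plan $\nu=0$, $h=1$ and Corollary 2 give $J^\star\le CT$.

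**Proposition 1.** *In this example, let $T\ge C$, $\delta\in(0,\frac12]$, $L=\log(T/\delta)$ and $\eta^2L\ge1$. Every policy $u=\nu+K(t)(x-\mu)$ with bounded gain that satisfies $\Pr(\mathcal S)\ge1-\delta$ at noise level $\eta$ has*
$$\mathbb E\|u\|^2\ge c\,T\eta^2(\eta^2L)^{1/(2r-1)} .$$

At $\eta=1$, this matches Corollary 1(a). It also shows that cost $O(T)$ requires $\eta=O(L^{-1/(4r)})$, which matches the power of $L$ in Corollary 1(b).

*Proof.* Over an interval of length $\ell$, unit noise contributes variance $b=c_r\ell^{2r-1}$ to the final position, where $c_r>0$ is a constant. By Cauchy–Schwarz, the input contributes a displacement whose square is at most $b\int|u|^2$.

Choose $\ell$ so that $b\eta^2/4=1/L$. Then $\ell\le C$, and $[0,T]$ contains $k\ge T/(2\ell)$ consecutive intervals of this length. Suppose that $\mathbb E\|u\|^2<k\eta^2/8$. At least $k/2$ of the intervals then have expected energy at most $\eta^2/4$.

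Conditionally on the past, the position at the end of such an interval is Gaussian with a deterministic variance. By the triangle inequality in $L^2$, this variance is at least $b(\eta-\eta/2)^2=1/L$. Whatever the conditional mean, the conditional probability that $|q|>1$ is at least
$$2\Phi(-\sqrt L)\ge c\,(\delta/T)^{2/3},$$
where $\Phi$ is the standard normal distribution function. Hence $\Pr(\mathcal S)\le\exp(-cT^{1/3}\delta^{2/3})<1-\delta$ for large $T$, a contradiction. Therefore $\mathbb E\|u\|^2\ge k\eta^2/8$, which is the claim. □

**Remark 1.** Assumption 2 cannot be dropped. Take a planar single integrator with $\sigma=\tau=1$ and $T=2$. For $t>1$, forbid tiny discs centered at the points of $\lambda\mathbb Z^2$. Planar Brownian motion does not hit points, so $u=0$ is safe with probability at least $1/2$ if the discs are small enough. Thus $J^\star=0$. Every plan, however, has $N(h)\ge1/(4\lambda^2)$, which is unbounded as $\lambda\to0$.

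### B. Free-Flyer Translation

For known mass and white actuation noise, the translational dynamics of the spacecraft in [1] are $\ddot{\mathbf p}=u+\sigma\dot W$. Suppose that the robot is a ball of radius $\rho$, starts at rest with clearance at least $\rho$, and must reach a closed convex set of positions. The static obstacles are arbitrary. The assumptions hold with $r=2$ and $\tau=\min\{T/2,(\rho/\sigma)^{2/3}\}$.

Problem 2 becomes
$$\min\ \int_0^T\Big(|\ddot{\mathbf p}|^2+\frac{\sigma^2}h\Big)dt\quad\text{s.t.}\quad d_i(\mathbf p_t)\ge\frac\sigma2h(t)^{3/2},\quad|\dot h|\le1,\quad 0<h\le\tau,$$
with the same margin inside the goal at time $T$. For convex obstacles, linearizing $d_i$ as in [1, Proposition 1] gives a convex restriction. SCP can thus be applied without propagating a covariance.

Up to the additive term, linear feedback about the best plan loses at most a factor $O(L^{1/3})$ against every policy. It loses a factor $1+\varepsilon$ once the noise is multiplied by $c\,\varepsilon^{3/2}L^{-1/8}$. Velocity limits are also covered, with $r=1$ and a correspondingly smaller $\tau$.

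## VII. CONCLUSION

For triangular systems with actuation noise and thick obstacles, one trajectory, a signed-distance margin and a linear gain nearly match the best feedback policy. The comparison is uniform over environments, safety holds on the true system, and the logarithmic loss is unavoidable.

These results concern the reformulation. They do not show that SCP finds the global optimum of Problem 2, and our constants may be large in high dimension. Hard input bounds, state-dependent input gains, uncertain parameters and noise outside the actuated directions remain open.

## APPENDIX

### A. Proof of Lemma 2

Let $P_0\succ0$ solve $(A+BK_0)^\top P_0+P_0(A+BK_0)=-2I$, and let $\Lambda=\operatorname{diag}(r_i-\frac12)$. By (3) and Assumption 1,
$$dz=\theta^{-1}\big[(A+BK_0)z-\dot\theta\Lambda z+g\big]dt+\eta\,\theta^{-1/2}B\,dW,\qquad|g|\le c_0|z| .$$
If $c_0$ and $c_1$ are small, $V=z^\top P_0z$ satisfies
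$$dV\le\theta^{-1}\big(C\eta^2-|z|^2\big)dt+2\eta\,\theta^{-1/2}z^\top P_0B\,dW.\tag{9}$$
Since $|K_\theta(x-\mu)|^2\le C|z|^2/\theta$, integrating (9) proves (4).

Take $P=\lambda P_0$ for a small constant $\lambda>0$. By Itô's formula, the drift of $Y$ is at most
$$\frac{\lambda Y}\theta\Big(C-\frac{|z|^2}{\eta^2}+\frac{2\lambda|B^\top P_0z|^2}{\eta^2}\Big)\le\frac{\lambda Y}\theta\Big(C-\frac{|z|^2}{2\eta^2}\Big)\le\frac{C_0-Y}\theta .$$
For the last step, the bracket is at most $-1/\lambda$ when $|z|/\eta$ exceeds a constant, and $Y$ is bounded otherwise. Localization, Grönwall's inequality and optional stopping give (5).

For part (b), set $\theta(t)=c_1(s-t)$. Use $u'=u+K_\theta(x'-x)$ on $[0,s)$ and $u'=u$ afterwards. The noise cancels in $x'-x$, so (9) holds pathwise with $\eta=0$. Hence $z$ is bounded and
$$\|u'-u\|^2\le CV(0)\le C|\xi|_s^2 .$$
Finally, $x'-x=D_\theta z\to0$ as $t\uparrow s$, and the trajectories agree from then on. □

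### B. Proof of Lemma 5

*Step 1: Smoothing.* It suffices to treat $U$ smooth with compact support, and $f$ smooth in $x$ with bounded derivatives of positive order.

Indeed, choose such potentials with $0\le U_k\uparrow U$. Choose mollifications $f_k\to f$ in $x$, converging uniformly and preserving Assumption 1. Take $f_k$ close enough to $f$ that the same policy has cost at most $\mathcal M+1$ for the data $(f_k,U_k)$.

The resulting inputs $\nu_k$ are bounded in $L^2$. Along a subsequence they converge weakly to some $\nu$, and their trajectories converge uniformly to its trajectory $\mu$ under $f$. For each fixed $l$, the bound passes to $\|\nu\|^2+\int U_l(t,\mu_t)\,dt$ by lower semicontinuity. Monotone convergence in $l$ finishes the reduction.

*Step 2: A lower bound from the policy.* Let $R^2=1+\mathbb E|x_T-\bar x(T)|_\tau^2$. Itô's formula, (3) and Grönwall's inequality give $R^2\le Ce^{CT/\tau}(1+\mathcal M)$. With $x^0$ denoting the noisy process with zero input, define
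$$\chi(x)=e^{-|x-\bar x(T)|_\tau^2/R^2},\qquad w(t,x)=\mathbb E\Big[\chi(x^0_T)\,e^{-\frac12\int_t^TU(v,x^0_v)dv}\ \Big|\ x^0_t=x\Big].$$

For $|\xi|_s\le1$, Lemma 2(b) gives a policy $u'$ from $x_0+\xi$ whose trajectory equals $x$ on $[s,T]$. Since $U$ vanishes before time $s$, its cost is at most
$$\mathcal M'=(1+\varepsilon)\mathcal M+C/\varepsilon .$$
The law of $W+\int u'dt$ has relative entropy at most $\frac12\mathbb E\|u'\|^2$ with respect to Wiener measure [20]. Also, $\mathbb E[-\log\chi(x_T)]\le1$. The Gibbs variational inequality therefore gives
$$w(0,x_0+\xi)\ge e^{-\mathcal M'/2-1}\qquad\text{for all }|\xi|_s\le1.\tag{10}$$

*Step 3: A weighted energy estimate.* Write $b=Ax+f$. Let $\varphi(t,x)$ be the infimum of $\frac12\int_t^T(|\nu|^2+U)$ over noise-free trajectories starting from $x$ at time $t$. This value function is bounded, Lipschitz in $x$, and locally Lipschitz in $t$ with $\partial_t\varphi$ of linear growth. It satisfies $\varphi(T,\cdot)=0$. Dynamic programming with the constant input $-B^\top\nabla\varphi$ gives, almost everywhere,
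$$\partial_t\varphi+b\cdot\nabla\varphi-\tfrac12|B^\top\nabla\varphi|^2+\tfrac12U\ge0.\tag{11}$$

The noise is additive and the coefficients are smooth in $x$, so $w$ and its spatial derivatives decay rapidly. It solves the Feynman–Kac equation
$$\partial_tw+b\cdot\nabla w+\tfrac12\operatorname{tr}(BB^\top\nabla^2w)-\tfrac12Uw=0 .$$
Put $\psi=e^\varphi w$. One integration by parts gives, for almost every $t$,
$$\frac d{dt}\frac12\int\psi^2=\int\psi^2\Big(\partial_t\varphi+b\cdot\nabla\varphi-\tfrac12|B^\top\nabla\varphi|^2+\tfrac12U+\tfrac12\operatorname{div}b\Big)+\frac12\int|B^\top\nabla\psi|^2 .$$
We have $\operatorname{tr}A=0$, and Assumption 1 at scale $\tau$ gives $|\operatorname{div}f|\le nc_0/\tau$. By (11),
$$\int e^{2\varphi(0,x)}w(0,x)^2\,dx\le e^{CT/\tau}\int\chi^2\le Ce^{CT/\tau}R^n\det D_\tau.\tag{12}$$

*Step 4: Conclusion.* The set $\{|\xi|_s\le1\}$ has volume $c\det D_s$. Comparing (10) with (12) shows that some $\xi$ in this set satisfies
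$$2\varphi(0,x_0+\xi)\le\mathcal M'+C\Big(\frac T\tau+\log\frac\tau s+\log(1+\mathcal M)\Big).$$
Take a deterministic trajectory from $x_0+\xi$ whose cost is within $1$ of $2\varphi(0,x_0+\xi)$. By Lemma 2(b), a trajectory from $x_0$ joins it by time $s$. This multiplies the cost by at most $1+\varepsilon$ and adds at most $C/\varepsilon$. Since $(1+\varepsilon)^2\le1+3\varepsilon$, the lemma follows. □
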